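# A Single Online Agent Can Learn Mean Field Games Without Ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single online agent can learn a stationary mean field Nash equilibrium (MFNE) by letting its own trajectory stand in for the population. Existing guarantees of this kind require an ergodic or communicating environment. We show that no such condition is needed. We measure an approximate equilibrium by its *lifetime*, the time for which its population stays in place. Consider any finite game with $S$ states, $A$ actions, population-independent transitions, and rewards from a known low-dimensional family. One agent, never reset and possibly trapped, learns an $\epsilon$-equilibrium of lifetime $H$ from $\tilde O(S^2AH/\epsilon^2)$ steps, for any $H$ at least the discount horizon. Up to logarithmic factors, a simulator with access to every state cannot do better. Learning without ergodicity remains possible when transitions depend on the population. For affine dependence, however, the attainable lifetime drops from nearly linear to logarithmic in the number of samples.

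## 1 Introduction

Mean field games (MFGs) [2, 3] replace many interacting agents by one agent facing a population distribution. A stationary MFNE is a policy that responds optimally to a population and also preserves it. Zhang, Chen and Di [1] showed that one online agent can learn both parts at once. Their QM iteration (QMI) uses the same observations to update a Q-value function for the policy and an M-value function for the population.

The analysis of QMI assumes an explorable environment: every policy in use mixes at a uniform rate and visits each state-action pair with stationary probability at least $\lambda_{\min}$. This has three drawbacks: 1) it excludes periodic motion, absorbing states and irreversible actions; 2) the sample bound contains $\lambda_{\min}^{-2}$, which diverges as policies become greedy; 3) it restricts all policies, although only one is returned.

The reason given in [1] is that inaccessible states prevent an agent from learning an optimal policy. We ask whether this obstacle also applies to equilibria:

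> *Does a single agent need an explorable environment to learn an equilibrium?*

There are two reasons to doubt it:

- A stationary equilibrium has no prescribed initial state. The learner chooses where the population lives.
- A set of states that no action can leave is itself an MFG, so it supports an equilibrium of the whole game.

For example, give the ring road of [1] a one-way exit to a second ring. A vehicle that tries the exit can never finish learning the first ring. It can still learn an equilibrium in which all vehicles drive on the second.

A finite trajectory cannot distinguish a closed set from one that leaks very slowly. The quantitative question is therefore:

> *How long can an equilibrium learned from $N$ online steps last?*

**Contributions.**

- We give a single-agent method that needs no mixing, communication, coverage, contraction, monotonicity or regularization. Its equilibrium lasts $\tilde\Omega(\epsilon^2N/(S^2A))$ steps (Theorem 1). Its population approaches the set of exact MFNE populations (Corollary 1).
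- We show that this lifetime is optimal up to logarithmic factors, even for a learner with a simulator (Theorem 2). In the worst case, resets and additional agents save only logarithmic factors in the number of samples.
- We extend the method to population-dependent transitions. For affine dependence, the best lifetime is $\Theta(\log N)$. This limit applies even to games that satisfy the assumptions of [1] (Theorem 3).

These results concern sample complexity. Unlike QMI, our method is model-based. Its last step solves a known MFG, and we do not claim that this takes polynomial time; see [19] for the hardness of stationary MFGs.

**Related work.** Angiuli et al. [4] and Zaman et al. [5] learn MFGs along one trajectory. The finite-sample bound in [5] assumes contraction and a communicating environment. The single-loop successor of QMI [6] assumes ergodicity. Zeng et al. [7] replace contraction by a herding condition and retain uniform ergodicity. More recently, Bai et al. [8] study self-fictitious play in potential monotone ergodic games, and Akbas et al. [9] use a simulator and a minorization condition. Huang et al. [10, 11] need neither contraction nor monotonicity, but their games are episodic and every trajectory starts with a reset. To our knowledge, no earlier MFG guarantee allows an arbitrary transition kernel without resets.

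Several of our tools come from single-agent learning. The alternative between reaching unknown states and staying among known ones is due to Kearns and Singh [12]. Judging a learner only at the states it visits goes back to Kakade [13]. Exploration with $1/n$ bonuses, and its interpretation through the Kullback–Leibler (KL) divergence between trajectories, is due to Ménard et al. [14], who study the episodic reward-free problem of [15]. Our lower bound adapts the hidden-path idea of Hirsch et al. [16] and Wyner's soft covering [17].

## 2 Preliminaries

### 2.1 Mean Field Games

We use the model of [1]. It has $S$ states, $A$ actions, a discount factor $\gamma\in(0,1)$, an unknown kernel $P(s'\mid s,a)$, and a reward $r(s,a,\mu)\in[0,1]$ that is continuous in the population $\mu\in\Delta(\mathcal S)$. Policies are stationary and may randomize. We write $P_\pi$ for the state transition matrix of $\pi$ and $e_s$ for the point mass at $s$. Values are normalized:
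$$V^\pi_M(s)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t,M)\,\Big|\,s_0=s\Big].$$

**Definition 1 (MFNE).** A pair $(\pi,M)$ is an MFNE if $\pi$ maximizes $V^\pi_M(s)$ at every state and $MP_\pi=M$.

The online agent starts at an arbitrary state and is never reset. As in QMI, it observes $r(s_t,a_t,M_t)$ at a reference population $M_t$ that it holds. We let it choose $M_t$ at each step.

**Assumption 1 (Reward family).** Each function $r(s,a,\cdot)$ belongs to a known affine space of continuous functions of dimension at most $d$.

Known rewards have $d=0$, and rewards affine in $\mu$ have $d\le S$. Both experiments in [1] have rewards quadratic in $\mu(s)$, so $d=3$. A function in such a space is determined by its values at $d$ suitable populations. The agent uses these populations on its first $d$ visits to $(s,a)$, after which it knows $r(s,a,\cdot)$.

We make no assumption on $P$.

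### 2.2 Lifetime of an Equilibrium

As in the experiments of [1], exploitability is averaged over the population:
$$\operatorname{expl}(\pi,M)=\max_{\pi'}\langle M,V_M^{\pi'}-V_M^\pi\rangle,\qquad \operatorname{drift}_t(\pi,M)=\|MP_\pi^t-M\|_1 .$$
Both quantities refer to the true game. In particular, $\pi'$ may use states that the learner has never seen.

**Definition 2 (Approximate MFNE).** A pair $(\pi,M)$ is an $(\epsilon,H)$-MFNE if $\operatorname{expl}(\pi,M)\le\epsilon$ and $\operatorname{drift}_t(\pi,M)\le\epsilon$ for all $t\le H$. We call the integer $H$ its lifetime.

This recovers the usual notion when the policy mixes. Say that $\pi$ *mixes in $H$ steps* if $P_\pi^H$ shrinks $L_1$ distances between distributions by a factor of at least two. Its stationary distribution $\mu_\pi$ then satisfies $\|M-\mu_\pi\|_1\le\operatorname{drift}_H+\frac12\|M-\mu_\pi\|_1$, so
$$\|M-\mu_\pi\|_1\le2\operatorname{drift}_H(\pi,M).\tag{1}$$

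## 3 Online Estimates

**Population estimate.** With step size $1/(t+1)$, the M-value function of [1] is the agent's empirical state distribution. Without ergodicity it need not be close to a stationary distribution. The following elementary fact shows that it still has a long lifetime, which motivates Definition 2.

**Proposition 1.** Follow a fixed policy $\pi$ from any state and let $M=\frac1N\sum_{j=1}^Ne_{s_j}$. With probability at least $1-p$, for all $1\le t\le N$,
$$\operatorname{drift}_t(\pi,M)\le \frac{2t}N+\sqrt{\frac{2t\,(S+\log(N/p))}{N}}.$$

Our task is to keep this $\sqrt{t/N}$ drift while also making $\pi$ a best response to $M$.

**Uncertainty estimate.** For a budget $N$ and a failure probability $p\in(0,1)$, set
$$\ell=\log\frac{2SA(N+1)}p,\quad B=16S\ell+d,\quad K=\lceil31BSA\ell\rceil,\quad T=\Big\lfloor \frac NK\Big\rfloor,\quad \delta=\frac3T .$$
We take $N\ge4K$, so that $\delta<1$ and $\delta\le4K/N$. Let $n(s,a)$ be the visit count and $\hat P$ the empirical kernel, chosen arbitrarily at unvisited pairs. Define
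$$u(s,a)=\frac{B}{\max\{B,n(s,a)\}},\qquad q=u+\delta(1-u).$$
The reward function is known wherever $u<1$.

**Q-value function.** Imagine that after each action an *alarm* rings with probability $u(s,a)$. If it does not, a *timeout* occurs with probability $\delta$. Either event interrupts the run, so $q$ is the probability of an interruption. The agent solves
$$Q(s,a)=u(s,a)+(1-q(s,a))\sum_{s'}\hat P(s'\mid s,a)\max_{a'}Q(s',a').\tag{2}$$
The right side is a $(1-\delta)$-contraction. Its fixed point is the largest probability, under $\hat P$, that a run ends in an alarm. The greedy policy attains this probability. Interruptions are imaginary and never affect the agent's actual motion.

## 4 Proposed Method

The agent explores until it stands at a state from which an alarm is unlikely. It declares this state its *home* $s_\circ$ and forms a surrogate game:
$$\tilde P(\cdot\mid s,a)=(1-q)\hat P(\cdot\mid s,a)+q\,e_{s_\circ},\qquad \tilde r(s,a,\mu)=r(s,a,\mu)\mathbf 1\{u<1\}+\frac{u}{\sqrt{\delta(1-\gamma)}}.\tag{3}$$
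Here $u$ and $q$ are evaluated at $(s,a)$. The surrogate is fully known to the agent and has an MFNE by Lemma 4.

> **Algorithm 1: Explore, then settle**
>
> 1. **Input:** budget $N$, failure probability $p$, any initial state.
> 2. **For** $k=1,\dots,K$:
>    - Compute $u$, $\hat P$ and $Q$ from the current counts. Let $s$ be the current state.
>    - **If** $\max_aQ(s,a)\le1/2$, set $s_\circ=s$ and **return** any MFNE $(\pi,M)$ of (3).
>    - **Otherwise**, follow the greedy policy of $Q$ for $T$ steps and record the observations.

The two modifications in (3) have separate roles. The return to $s_\circ$ ensures that every stationary population has small average uncertainty. A deviating agent, however, may take a single poorly understood action and never come back. The reward bonus covers such deviations.

Table 1 compares the assumptions with those of earlier methods.

| Method | Environment | Structure of the game | Resets |
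|---|---|---|---|
| QMI [1] | uniformly ergodic, $\lambda_{\min}>0$ | contractive | no |
| Zaman et al. [5] | communicating | contractive | no |
| Zeng et al. [7] | uniformly ergodic | herding | no |
| Huang et al. [11] | episodic | known model class | yes |
| Algorithm 1 | arbitrary | known reward family | no |

*Table 1: Comparison of assumptions. The earlier methods allow population-dependent kernels, which we treat in Section 6.*

## 5 Sample Complexity Analysis

Call the counts *good* if $\mathrm{KL}(\hat P(\cdot\mid s,a)\,\|\,P(\cdot\mid s,a))\le u(s,a)/8$ whenever $u(s,a)<1$. The analysis rests on three lemmas, proved in Appendix B.

**Lemma 1 (Finding a home).** With probability at least $1-p$, Algorithm 1 returns within $N$ steps and its counts are good.

**Lemma 2 (Stationary uncertainty).** Suppose the algorithm has found a home. For every policy $\pi'$ and every distribution $\mu$ with $\mu\tilde P_{\pi'}=\mu$,
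$$\sum_{s,a}\mu(s)\pi'(a\mid s)u(s,a)\le\delta .$$

**Lemma 3 (Surrogate error).** Suppose the counts are good. Fix a policy, an initial distribution, and an independent random time $\tau\ge0$. Write $\mathbb E$ and $\tilde{\mathbb E}$ for expectations under $P$ and $\tilde P$. If $f,\tilde f:\mathcal S\times\mathcal A\to[0,1]$ agree wherever $u<1$, then
$$\big|\mathbb Ef(s_\tau,a_\tau)-\tilde{\mathbb E}\tilde f(s_\tau,a_\tau)\big|\le\tfrac54\sqrt U+\delta\,\mathbb E[\tau+1],\qquad U=\tilde{\mathbb E}\sum_{t=0}^\tau u(s_t,a_t).$$

Along the returned population, Lemma 2 bounds $U$ by $\delta$ per step. Along a deviation, $U$ can be large, but the bonus compensates for it. This gives the main result.

**Theorem 1 (Sample complexity without ergodicity).** Suppose Assumption 1 holds and $N\ge4K$. For every kernel and initial state, with probability at least $1-p$, Algorithm 1 returns within $N$ steps a pair with
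$$\operatorname{expl}(\pi,M)\le5\sqrt{\frac\delta{1-\gamma}},\qquad \operatorname{drift}_t(\pi,M)\le7\sqrt{\delta t}\quad\text{for all }t\ge1,$$
where $\delta=O\big((S+d)SA\ell^2/N\big)$. In particular, for any $H\ge1/(1-\gamma)$, it returns an $(\epsilon,H)$-MFNE with a budget of
$$N=\tilde O\Big(\frac{(S+d)\,SA\,H}{\epsilon^2}\Big).$$

**Corollary 1 (Exact equilibria).**

1. On the event of Theorem 1, if the returned policy mixes in $H$ steps, then $\|M-\mu_\pi\|_1\le14\sqrt{\delta H}$.
2. Fix any game satisfying Assumption 1, and let $N\to\infty$ with $p=1/N$. The distance from $M$ to the set of exact MFNE populations tends to zero in probability.

Thus, whenever the equilibrium population is unique, a single agent converges to it.

We next compare the agent with a *simulator*, which returns a sample of $P(\cdot\mid s,a)$ for any requested pair. A simulator can reproduce any number of agents, with resets, at one query per transition.

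**Theorem 2 (Lower bound with a simulator).** There is an absolute constant $c>0$ with the following property. Suppose
$$A\ge2,\qquad \log(SA)\le cS,\qquad 0<\epsilon\le c/\log S,\qquad H\ge2\log_2S .$$
Then there are a reward function, $O(\log S)$-Lipschitz in $\mu$ for the $L_1$ norm, and a family of kernels under which every policy mixes in $H$ steps. Any learner that knows this reward and makes
$$N\le\frac{c\,S^2AH}{\epsilon^2\log S}$$
simulator queries returns an $(\epsilon,H)$-MFNE with probability at most $1/4$ on some kernel of the family.

For $d\le S$ and $H\ge1/(1-\gamma)$ in this range, the minimax sample complexity is therefore $\tilde\Theta(S^2AH/\epsilon^2)$ under both kinds of access.

## 6 Population-Dependent Transition Kernels

Now let the kernel be $P(\cdot\mid s,a,\mu)$. As in the appendix of [1], the agent's transitions are drawn at its reference population. Exploitability uses the kernel frozen at $M$. The actual population evolves by $\Phi_\pi(\mu)=\mu P_{\pi,\mu}$, so drift becomes $\|\Phi_\pi^t(M)-M\|_1$.

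**Assumption 2 (Anchors).** There are known populations $\nu_1,\dots,\nu_J$ and a known continuous map $\phi:\Delta(\mathcal S)\to\Delta([J])$ such that, for all $s,a,\mu$,
$$\Big|r(s,a,\mu)-\sum_j\phi_j(\mu)r(s,a,\nu_j)\Big|\le\xi,\qquad \Big\|P(\cdot\mid s,a,\mu)-\sum_j\phi_j(\mu)P(\cdot\mid s,a,\nu_j)\Big\|_1\le\xi .$$

Every game with a known modulus of continuity satisfies this for any $\xi>0$: take a fine net and a partition of unity. In general, $J$ is exponential in $S$. *Affine* games, whose reward and kernel are affine in $\mu$, satisfy it with the $J=S$ point masses and $\xi=0$.

**Theorem 3 (Logarithmic lifetime).**

1. Suppose Assumption 2 holds. Define $K$ and $\delta$ as in Section 3, with $AJ$ actions and $d=1$, and let $N\ge4K$. With probability at least $1-p$, a single agent returns within $N$ steps a pair with
$$\operatorname{expl}\le5\sqrt{\frac{\delta}{1-\gamma}}+\frac{2\xi}{1-\gamma},\qquad\operatorname{drift}_1\le7\sqrt\delta+\xi .$$
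In affine games it also satisfies $\operatorname{drift}_t\le7\cdot2^t\sqrt\delta$ for all $t$.
2. There is a family of contractive, uniformly ergodic affine games with two states and one action for which the following holds. If a learner with $N\ge1$ simulator queries, at populations of its choice, returns a $(0.02,H)$-MFNE with probability at least $2/3$ on every member, then $H\le6\log N+22$.

For fixed $S$, $A$, $\gamma$ and small $\epsilon$, the best lifetime over affine games is therefore $\Theta(\log N)$. In the family of part 2, the equilibrium attracts fixed-point iteration but repels the actual population.

## 7 Conclusion

A single online agent does not need an explorable environment to learn a stationary MFG. With population-independent transitions, it matches a simulator and learns an equilibrium whose lifetime is nearly proportional to the time spent learning. With affine population-dependent transitions, no learner can guarantee more than a logarithmic lifetime. We leave open whether a model-free method with the memory of QMI can attain the rate of Theorem 1.

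## References

[1] C. Zhang, X. Chen, X. Di. A single online agent can efficiently learn mean field games. arXiv:2405.03718, 2024.

[2] M. Huang, R. Malhamé, P. Caines. Large population stochastic dynamic games. *Commun. Inf. Syst.*, 2006.

[3] J.-M. Lasry, P.-L. Lions. Mean field games. *Jpn. J. Math.*, 2007.

[4] A. Angiuli, J.-P. Fouque, M. Laurière. Unified reinforcement Q-learning for mean field game and control problems. *Math. Control Signals Syst.*, 2022.

[5] M. A. uz Zaman, A. Koppel, S. Bhatt, T. Başar. Oracle-free reinforcement learning in mean-field games along a single sample path. AISTATS, 2023.

[6] C. Zhang, X. Chen, X. Di. Stochastic semi-gradient descent for learning mean field games with population-aware function approximation. ICLR, 2025.

[7] S. Zeng, S. Bhatt, A. Koppel, S. Ganesh. Learning in herding mean field games. AISTATS, 2025.

[8] Y. Bai, M. Laurière, Z. Ren, S. Wang. Self-fictitious-play for potential monotone ergodic mean-field games. arXiv:2608.15258, 2026.

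[9] G. Akbas, N. Saldi, B. Anahtarci, C. D. Kariksiz. Entropy-regularized mean-field games with average-reward criterion. arXiv:2610.15871, 2026.

[10] J. Huang, B. Yardim, N. He. On the statistical efficiency of mean-field reinforcement learning with general function approximation. AISTATS, 2024.

[11] J. Huang, N. He, A. Krause. Model-based RL for mean-field games is not statistically harder than single-agent RL. ICML, 2024.

[12] M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. *Mach. Learn.*, 2002.

[13] S. Kakade. *On the Sample Complexity of Reinforcement Learning*. PhD thesis, UCL, 2003.

[14] P. Ménard, O. Darwiche Domingues, A. Jonsson, E. Kaufmann, E. Leurent, M. Valko. Fast active learning for pure exploration in reinforcement learning. ICML, 2021.

[15] C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. ICML, 2020.

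[16] M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.

[17] A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

[18] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[19] B. Yardim, A. Goldman, N. He. When is mean-field reinforcement learning tractable and relevant? AAMAS, 2024.

# Appendix

Throughout, TV denotes half the $L_1$ distance.

## A Preliminary Lemmas

**Lemma 4 (Existence).** A finite discounted MFG whose reward and kernel are continuous in the population has an MFNE.

*Proof.* This is standard. For $x\in\Delta(\mathcal S\times\mathcal A)$, freeze the population at the state marginal of $x$. Let $F(x)$ be the set of stationary state-action distributions of the resulting decision process that use only optimal actions. This set is nonempty and convex. The graph of $F$ is closed because optimal Q-values are continuous in the population. Kakutani's theorem gives $x\in F(x)$. Let $M$ be its state marginal. Take $\pi(a\mid s)=x(s,a)/M(s)$ on the support of $M$ and an optimal action elsewhere. ∎

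**Lemma 5 (Good counts).** With probability at least $1-p/2$, the counts are good at all times up to $N$.

*Proof.* Generate the successors of each pair from its own i.i.d. sequence. For the first $n$ entries, $\Pr(n\,\mathrm{KL}(\hat P\|P)>z)\le(n+1)^Se^{-z}$ [18, Theorem 11.2.1]. Take $z=S\log(N+1)+\log(2SAN/p)$ and a union bound over all pairs and $n\le N$. We have $z\le2S\ell\le B/8$, and $u=B/n$ whenever $u<1$. ∎

Fix a policy, an initial distribution, and an independent time $\tau\le\infty$. A *stopped run* is a trajectory with the alarms and timeouts of Section 3. It ends at the first interruption, or just after the check for an interruption at time $\tau$. Let $\mathbb P$ and $\hat{\mathbb P}$ be its laws under $P$ and $\hat P$.

**Lemma 6 (Stopped runs).** If the counts are good, then $\mathrm{TV}(\hat{\mathbb P},\mathbb P)\le\frac14\sqrt{\hat{\mathbb P}(\text{alarm})}$.

*Proof.* The run ends almost surely because $\delta>0$. The two laws differ only in their transitions, and no transition is made from a pair with $u=1$. The chain rule gives
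$$\mathrm{KL}(\hat{\mathbb P}\|\mathbb P)\le\tfrac18\sum_{t\ge0}\hat{\mathbb E}\big[\mathbf 1\{\text{the run reaches }t\}\,u(s_t,a_t)\big]=\tfrac18\hat{\mathbb P}(\text{alarm}).$$
Apply Pinsker's inequality. ∎

**Proof of Proposition 1.** Continue the trajectory beyond time $N$. Fix $t$ and $F\subseteq\mathcal S$, and put $Y_j=P_\pi^t(s_j,F)-\mathbf 1_F(s_{j+t})$. Then
$$(MP_\pi^t-M)(F)\le\frac1N\sum_{j=1}^NY_j+\frac tN .$$
Within each residue class of $j$ modulo $t$, the $Y_j$ are martingale differences with conditional range of length one. Hoeffding's lemma and Hölder's inequality across the $t$ classes give $\mathbb E\exp(\theta\sum_jY_j)\le\exp(\theta^2tN/8)$. Hence $\Pr(\sum_jY_j>z)\le\exp(-2z^2/(tN))$. Take $z^2=tN(S+\log(N/p))/2$ and a union bound over $F$ and $t$. Finally, $\operatorname{drift}_t=2\max_F(MP_\pi^t-M)(F)$. ∎

## B Analysis for Algorithm 1

### B.1 Proof of Lemma 1

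Consider an outer iteration $k$ that starts with good counts and does not return. Under $\hat P$, its greedy policy ends in an alarm with probability greater than $1/2$. By Lemma 6 with $\tau=\infty$, this probability exceeds $1/4$ under $P$.

A run survives $T$ checks with probability at most $(1-\delta)^T\le e^{-3}<1/20$. So, under $P$, an alarm rings in the first $T$ steps with probability at least $1/5$.

Realize this run by adding independent alarms and timeouts to the actual trajectory. Given the trajectory, the probability of an alarm in these steps is at most
$$X_k=\min\Big\{1,\sum_{t<T}u(s_t,a_t)\Big\},$$
where $u$ is computed at the start of the iteration. Therefore $\mathbb E[X_k\mid\text{past}]\ge1/5$. Set $X_k=1$ for every other $k\le K$. By the Azuma–Hoeffding inequality,
$$\sum_{k=1}^KX_k\ge K/10\tag{4}$$
with probability at least $1-e^{-K/50}\ge1-p/2$.

Suppose the counts are always good and the algorithm never returns. Let $n$ be a pair's count before iteration $k$, and let $n'$ be its number of visits during that iteration. Since $u\le2B/(n+B)$ and $\min\{1,y\}\le\log(1+y)/\log2$,
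$$X_k\le\sum_{s,a}2B\min\Big\{1,\frac{n'}{n+B}\Big\}\le3B\sum_{s,a}\log\frac{n+n'+B}{n+B}.$$
Summing over $k$ telescopes and gives $\sum_kX_k\le3BSA\log(1+N/B)\le3BSA\ell<K/10$. This contradicts (4). Together with Lemma 5, this proves the claim. ∎

### B.2 Proof of Lemma 2

Let $W(s)=\max_aQ(s,a)$. By (2) and (3), every pair satisfies
$$W(s)\ge u(s,a)+\sum_{s'}\tilde P(s'\mid s,a)W(s')-q(s,a)W(s_\circ).$$
Average with weights $\mu(s)\pi'(a\mid s)$, and denote averages by a bar. By stationarity, the terms $W(s)$ and $\tilde PW$ cancel. Since $W(s_\circ)\le1/2$, we get $\bar u\le\bar q/2\le(\bar u+\delta)/2$. Thus $\bar u\le\delta$. ∎

### B.3 Proof of Lemma 3

A trajectory under $\tilde P$ moves according to $\hat P$ and jumps home at each interruption. Up to its first interruption, it is a stopped run under $\hat P$. Hence
$$\hat{\mathbb P}(\text{alarm})\le\min\{1,U\},\qquad\hat{\mathbb P}(\text{timeout})\le\delta\,\mathbb E[\tau+1].$$
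Let $X=f(s_\tau,a_\tau)$ if the run is uninterrupted through time $\tau$, and $X=0$ otherwise. In the first case $u(s_\tau,a_\tau)<1$, so also $X=\tilde f(s_\tau,a_\tau)$. By Lemma 6 and $\min\{1,U\}\le\sqrt U$,
$$\tilde{\mathbb E}\tilde f\le\hat{\mathbb E}X+\hat{\mathbb P}(\text{interruption})\le\mathbb EX+\tfrac14\sqrt U+\sqrt U+\delta\,\mathbb E[\tau+1].$$
Since $\mathbb EX\le\mathbb Ef$, this proves one direction. Apply it to $1-f$ and $1-\tilde f$ for the other. ∎

### B.4 Proof of Theorem 1

Work on the event of Lemma 1. All trajectories below start from $M$. Under $\pi$ and $\tilde P$ they are stationary, so Lemma 2 gives $\tilde{\mathbb E}u(s_t,a_t)\le\delta$ for every $t$.

*Drift.* Apply Lemma 3 with $\tau=t$ and $f=\tilde f$ the indicator of a set of states. Since $t+1\le2t$,
$$\operatorname{drift}_t\le2\big(\tfrac54\sqrt{2\delta t}+2\delta t\big).$$
This is at most $7\sqrt{\delta t}$ when $2\delta t\le1$. Otherwise the claim follows from $\operatorname{drift}_t\le2$.

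*Exploitability.* Put $\lambda=\sqrt{\delta/(1-\gamma)}$. We may assume $\lambda\le1$. Take
$$\Pr(\tau=t)=(1-\gamma)\gamma^t,\qquad f=r(\cdot,\cdot,M),\qquad\tilde f=f\,\mathbf 1\{u<1\}.$$
Then $\delta\,\mathbb E[\tau+1]=\lambda^2$. For a policy $\pi'$, let $U_{\pi'}$ be the quantity $U$ of Lemma 3. The true and surrogate values of $\pi'$, averaged over $M$, are
$$v(\pi')=\mathbb E_{\pi'}f(s_\tau,a_\tau),\qquad\tilde v(\pi')=\tilde{\mathbb E}_{\pi'}\tilde f(s_\tau,a_\tau)+U_{\pi'}/\lambda .$$
We have $\frac54\sqrt U\le U/\lambda+\lambda/2$ for all $U\ge0$. Lemma 3 and the optimality of $\pi$ in the surrogate give
$$v(\pi')\le\tilde v(\pi')+\lambda/2+\lambda^2\le\tilde v(\pi)+\lambda/2+\lambda^2 .$$
For $\pi$ itself, $U_\pi\le\lambda^2$, so Lemma 3 gives $\tilde v(\pi)\le v(\pi)+\frac94\lambda+\lambda^2$. Hence $v(\pi')-v(\pi)\le\frac{11}4\lambda+2\lambda^2\le5\lambda$.

For $H\ge1/(1-\gamma)$, both requirements of Definition 2 hold once $\delta\le\epsilon^2/(49H)$. The budget bound follows from $\delta\le4K/N$. ∎

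### B.5 Proof of Corollary 1

Part 1 follows from (1).

For part 2, take any sequence of pairs whose exploitability and one-step drift tend to zero. Both quantities are continuous, so every limit point $(\pi,M)$ satisfies $MP_\pi=M$ and $\operatorname{expl}(\pi,M)=0$. Thus $\pi$ attains the optimal value on the support of $M$ and uses only optimal actions there. Replace it by optimal actions elsewhere. This preserves $M$ and gives an exact MFNE.

By compactness, sufficiently small exploitability and drift therefore force $M$ into any prescribed neighborhood of the MFNE populations. Theorem 1 completes the proof. ∎

## C Analysis for the Lower Bound

We hide a path through about $SA$ state-action pairs. Every approximate equilibrium reveals the end of the path, while reading one link costs about $SH/\epsilon^2$ queries. Notation introduced here is local to this appendix. Since $\log(SA)\le cS$, taking $c$ small makes $S$ as large as needed.

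### C.1 A Game on a Hidden Line

Consider $m$ *arms*. A *line* is an ordering of the arms that starts with arm 1. Its last arm is the *end*. The *label* of arm $i$ is $(i,i^-,i^+)$, where $i^-$ and $i^+$ are its predecessor and successor, with 0 for a missing neighbor.

We define payoffs for an arbitrary input $(w,w^-,w^+)\in[0,1]^{3m}$. Let $h(x)=\max\{x-1/3,0\}$ and
$$\alpha=\max_i(w_i+w_i^+),\qquad Z=\max\Big\{\tfrac1{60},\ \max_i\big(h(w_i)+h(w_i^+)\big)\Big\},$$
$$G^{(1)}=e_1,\quad G^{(2)}_i=\frac{h(w_i^+)+\mathbf 1\{i=1\}h(w_1)}Z,\quad G^{(3)}_i=\frac{h(w_i)}Z,\quad G_i^{(4)}=\frac{h(w_i^-)}Z .$$
Let $G=G^{(j)}$ at $\alpha=(40+j)/60$, and interpolate linearly in $\alpha$ between these four values. Set $G=G^{(1)}$ below them and $G=G^{(4)}$ above them. The payoff of arm $i$ is
$$\rho_i=\min\{G_i,1\}-w_i\in[-1,1].$$
Maxima preserve Lipschitz constants and $Z\ge1/60$. Hence each $\rho_i$ is $\Lambda$-Lipschitz in the sup norm of the input, for an absolute constant $\Lambda$.

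**Lemma 7.** Fix a line and a probability vector $w$. Use the *exact input* $w_i^\pm=w_{i^\pm}$, with $w_0=0$. If the end has weight at most $1/3$, then $\max_i\rho_i-\langle w,\rho\rangle\ge120^{-2}$.

*Proof.* Number the arms along the line. We show that $G$ is a probability vector with $\|G-w\|_\infty\ge1/120$. This suffices, because then $\rho=G-w$ and
$$\max_i\rho_i-\langle w,\rho\rangle\ge\langle G-w,\rho\rangle=\|G-w\|_2^2 .$$

If $\alpha\le41/60$, then $G=e_1$ and $w_1\le41/60$, so the claim holds.

Otherwise choose $j$ with $w_j+w_{j+1}=\alpha$. Call an arm *heavy* if its weight exceeds $1/3$. All heavy arms lie in $\{j,j+1\}$, and $h(w_j)+h(w_{j+1})\ge\alpha-2/3>1/60$. So $b=G^{(3)}$ is a probability vector supported exactly on the heavy arms. The vector $G^{(2)}$ is $b$ shifted backward, with mass at arm 1 staying in place. The vector $G^{(4)}$ is $b$ shifted forward, and it loses no mass because the end is not heavy. Thus $G$ is a probability vector. There are three cases.

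- *$41/60<\alpha\le42/60$.* Let $i$ be the last heavy arm. If $i\ge2$, then $G_i=0$ and $w_i>1/3$. If $i=1$, then $G=e_1$ and $w_1\le42/60$.
- *$42/60<\alpha\le44/60$.* Now $G$ mixes $b$ with one of its shifts, with weights $1-\omega$ and $\omega$. It is supported on at most three consecutive arms. If there are three, the outer entries have product $\omega(1-\omega)b_jb_{j+1}\le1/16$. Hence two adjacent entries of $G$ sum to at least $45/60$. The same entries of $w$ sum to at most $44/60$.
- *$\alpha>44/60$.* At the first heavy arm $i$, we have $G_i=0$ and $w_i>1/3$. ∎

### C.2 Encoding the Labels

Fix an absolute constant $\zeta>0$ with $(1+4\Lambda)\zeta<120^{-2}$. Set
$$D=\lfloor\log_2S\rfloor-1,\quad m=2^{D-1}A,\quad n=\lfloor S/4\rfloor,\quad\eta=\frac{8\epsilon}\zeta,\quad k=\Big\lfloor\frac{\zeta^2n}{16\eta^2}\Big\rfloor .$$
Then $m>SA/8$, and there are at most $(SA)^3$ possible labels. For small $c$ we also have $D\eta\le1/2$.

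For $z\in\{\pm1\}^n$, define a distribution on $[n]\times\{+,-\}$ by $\psi_z(j,\pm)=(1\pm\eta z(j))/(2n)$. Let $\bar\psi$ be the average of $\psi_z^{\otimes k}$ over all $z$.

**Lemma 8.** One can assign $R=\lceil e^{\zeta^2n/8}\rceil$ codewords in $\{\pm1\}^n$ to each label so that:

1. any two different entries $z,z'$ of the codebook satisfy $|\langle z,z'\rangle|\le\zeta n$;
2. $\sum_\sigma\mathrm{TV}(\bar\psi_\sigma,\bar\psi)\le1/20$, where $\bar\psi_\sigma$ averages $\psi_z^{\otimes k}$ over the codewords of label $\sigma$.

*Proof.* Choose all codewords independently and uniformly. By Hoeffding's inequality and a union bound, part 1 fails with probability at most $4(SA)^6e^{-\zeta^2n/4}$. A variance bound and the Cauchy–Schwarz inequality give
$$\mathbb E\|\bar\psi_\sigma-\bar\psi\|_1\le\sum_y\sqrt{\frac{\mathbb E_z[\psi_z^{\otimes k}(y)^2]}R}\le\sqrt{\frac{(1+\eta^2)^k}R}\le e^{-\zeta^2n/32}.$$
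By Markov's inequality, part 2 fails with probability at most $10(SA)^3e^{-\zeta^2n/32}$. For small $c$, the two failure probabilities sum to less than one. ∎

Fix such a codebook. An *instance* consists of a line and, for each arm $i$, a codeword $z_i$ belonging to its label.

### C.3 The Mean Field Game

**States.** Take a complete binary tree with $D$ levels and $2n$ *display* states $(j,\pm)$. Any remaining states lead to the root and are never entered. The $m$ arms are the leaf-action pairs.

**Kernel.** Every step leads to the root with probability $1/H$. Otherwise:

- an internal node leads to its left child under action 1 and to its right child under any other action;
- arm $i$ leads to a display state drawn from $\psi_{z_i}$ with probability $D/H$, and to the root with the remaining probability;
- a display state stays in place.

Let $\chi=1-1/H$. Every policy mixes in $H$ steps because $\chi^H\le1/2$.

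If the root has stationary mass $m_0$, then level $l\in\{0,\dots,D-1\}$ has mass $m_0\chi^l$, and the display has mass $\kappa=m_0D\chi^D$. These masses sum to one, so they depend on neither the policy nor the instance. We have $m_0\ge1/(2D)$ and $\chi^D\ge1-D/H\ge1/2$. Thus every level has mass at least $1/(4D)$, and $\kappa\ge1/4$.

Let $w_i$ be the probability that an uninterrupted descent from the root under $\pi$ selects arm $i$. The vector $w$ is computable from $\pi$ alone. Conditioned on a level, $\mu_\pi$ is the law of this descent at that level. On the display, $\mu_\pi=\kappa\sum_iw_i\psi_{z_i}$.

**Reward.** For each codeword $z$, define the score
$$y_z(\mu)=\frac1{\kappa\eta}\sum_{j=1}^nz(j)\big(\mu(j,+)-\mu(j,-)\big).$$
It is $(4/\eta)$-Lipschitz, and $y_z(\mu_\pi)=\sum_iw_i\langle z,z_i\rangle/n$. So $y_z(\mu_\pi)$ is within $\zeta$ of $w_i$ if $z=z_i$, and within $\zeta$ of zero if the instance does not use $z$.

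Let $\hat w_i(\mu)$, $\hat w_i^-(\mu)$ and $\hat w_i^+(\mu)$ be the largest scores among codewords with labels of the form $(i,\cdot,\cdot)$, $(\cdot,\cdot,i)$ and $(\cdot,i,\cdot)$, respectively, clipped to $[0,1]$. At $\mu_\pi$, this input is within $\zeta$ of the exact input. Let $\rho(\mu)$ be the payoff vector at the input $(\hat w,\hat w^-,\hat w^+)(\mu)$.

At a tree node $s$, define $g(s,a,\mu)\in[0,2]$ as the best payoff among arms below $s$, minus the best payoff among arms still available after action $a$. At a leaf, the second term is the payoff of the chosen arm. Put $g=0$ at other states, and set
$$r(s,a,\mu)=1-D\eta\,g(s,a,\mu).$$
This reward lies in $[0,1]$, is $8\Lambda D$-Lipschitz, and does not depend on the instance.

**Lemma 9.** If $(\pi,M)$ is an $(\epsilon,H)$-MFNE, then the end has weight greater than $1/3$ under $w$.

*Proof.* By (1), $\|MP_\pi^t-\mu_\pi\|_1\le2\epsilon$ for every $t\ge0$. Let $g_\pi(s)=\sum_a\pi(a\mid s)g(s,a,M)$. Every state has an action with $g=0$, so the optimal value is one. Therefore
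$$\epsilon\ge D\eta\sum_t(1-\gamma)\gamma^t\langle MP_\pi^t,g_\pi\rangle\ge D\eta\big(\langle\mu_\pi,g_\pi\rangle-2\epsilon\big).$$
Since $D\eta\le1/2$, this gives $\langle\mu_\pi,g_\pi\rangle\le2\epsilon/(D\eta)=\zeta/(4D)$.

Along a descent to arm $i$, the values of $g$ sum to $\max_j\rho_j(M)-\rho_i(M)$. Each level has mass at least $1/(4D)$, so
$$\max_j\rho_j(M)-\langle w,\rho(M)\rangle\le\zeta .$$
The scores at $M$ and $\mu_\pi$ differ by at most $8\epsilon/\eta=\zeta$. The input at $M$ is therefore within $2\zeta$ of the exact input. At the exact input, the left side above is at most $(1+4\Lambda)\zeta<120^{-2}$. Lemma 7 gives the claim. ∎

### C.4 Proof of Theorem 2

Draw the line uniformly. Then draw each $z_i$ independently and uniformly among the codewords of its label.

Only queries to arms depend on the instance. Such a query returns a display state with a fixed probability at most $D/H$. We may then read that state from the next entry of an i.i.d. tape with law $\psi_{z_i}$.

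Modify each tape by drawing its first $k$ entries from $\bar\psi$. Draw the rest from their original conditional law, given the label and these entries. Given the line, the tapes are independent and the labels are distinct. By Lemma 8, the joint law of the line and the tapes changes by at most $1/20$ in TV.

In the modified experiment, we can simulate the learner while looking up an arm's label only when entry $k+1$ of its tape is needed. The expected number of lookups is at most $ND/(H(k+1))$. Since $k+1\ge\zeta^4n/(1024\epsilon^2)$, this is at most $m/200$ for small $c$. Stop the simulation if it needs more than $m/20$ lookups, which happens with probability at most $1/10$. Finally, look up the arms with $w_i>1/3$, of which there are at most two.

After $j$ lookups that miss the end, the revealed links divide the arms into at least $m-2j$ segments. All orderings of these segments with arm 1's segment first are equally likely. The next lookup therefore finds the end with probability at most $1/(m-2j-1)$. For large $m$, a total of $m/20+2$ lookups finds it with probability at most $1/10$.

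By Lemma 9, the learner's average success probability is at most $1/20+1/10+1/10=1/4$. The same bound therefore holds on some instance. ∎

## D Analysis for Population-Dependent Kernels

### D.1 Proof of Theorem 3, Part 1

First suppose $\xi=0$. Treat $(a,j)$ as an action, played by choosing $a$ with reference population $\nu_j$. This gives an ordinary decision process with $AJ$ actions, whose rewards are revealed in one visit. Run the exploration of Algorithm 1 there and form $(\tilde P,\tilde r)$ by (3). Return an MFNE $(\pi,M)$ of the game with kernel and reward
$$\sum_j\phi_j(\mu)\tilde P(\cdot\mid s,(a,j)),\qquad\sum_j\phi_j(\mu)\tilde r(s,(a,j)).$$
One exists by Lemma 4.

With the population frozen at $M$, a policy $\pi'$ corresponds to the enlarged policy $\pi'(a\mid s)\phi_j(M)$, in both the true game and the surrogate. Lemmas 1–3 apply to all enlarged policies. Appendix B.4 uses only the surrogate stationarity of $M$ and the inequality $\tilde v(\pi')\le\tilde v(\pi)$. It therefore gives the stated bounds on exploitability and one-step drift.

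For $\xi>0$, the same argument proves these bounds in the interpolated game of Assumption 2. Passing to the true game changes the one-step drift by at most $\xi$. It changes the state distribution at time $t$ by at most $t\xi$ in $L_1$. Each value thus changes by at most $\xi+\gamma\xi/(1-\gamma)=\xi/(1-\gamma)$.

In an affine game,
$$\|\Phi_\pi(\mu)-\Phi_\pi(\mu')\|_1\le\|(\mu-\mu')P_{\pi,\mu}\|_1+\|\mu'(P_{\pi,\mu}-P_{\pi,\mu'})\|_1\le2\|\mu-\mu'\|_1 .$$
Summing successive increments gives $\operatorname{drift}_t\le2^t\operatorname{drift}_1$. ∎

### D.2 Proof of Theorem 3, Part 2

Take states $\{0,1\}$, one action and zero reward. Write $x=\mu(1)$. For $\theta\in[0.95,0.97]$, let
$$P(1\mid0,\mu)=b(x):=\theta-0.9x\in[0.05,0.97],\qquad P(1\mid1,\mu)=0 .$$
Each frozen chain has second eigenvalue $-b(x)$ and stationary mass $b(x)/(1+b(x))$ at state 1. The chains are therefore uniformly ergodic, with stationary masses bounded below. The fixed-point iteration $x\mapsto b(x)/(1+b(x))$ is a $0.9$-contraction. With one action, the policy operator is constant, so the assumptions of [1] hold.

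The actual population evolves by $f(x)=(1-x)(\theta-0.9x)$. This map is decreasing, and its fixed point $x_\theta$ lies below $0.39$. On $[0,0.41]$, we have $|f'|\ge1.1$.

Suppose $x$ gives a $(0.02,H)$-MFNE with $H\ge1$, so that $|f^t(x)-x|\le0.01$ for $t\le H$. Since $f$ is decreasing, $|x-x_\theta|\le|f(x)-x|\le0.01$. All these iterates are then within $0.02$ of $x_\theta$ and lie in $[0,0.41]$. Hence
$$|x-x_\theta|\le0.02\cdot1.1^{-H}.\tag{5}$$

Compare $\theta=0.95$ with $\theta'=0.95+0.02/\sqrt N$. Each query contributes KL divergence at most $(\theta-\theta')^2/(0.97\cdot0.03)$. By the chain rule and Pinsker's inequality, the two output laws differ by less than $0.1$ in TV. If the learner succeeds with probability at least $2/3$ in both games, some output satisfies (5) for both parameters.

Finally, $\theta=x_\theta/(1-x_\theta)+0.9x_\theta$, and the right side is 4-Lipschitz on $[0,0.41]$. Therefore $0.02/\sqrt N\le0.16\cdot1.1^{-H}$. This gives $1.1^H\le8\sqrt N$, and so $H\le6\log N+22$. ∎
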